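\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Dia}{\Diamond}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TAB}{\mathbf{TAB}}
\newcommand{\TABf}{\mathbf{TAB}^{\mathrm{fin}}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Wit}{\mathrm{Wit}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\mk}{\mathrm{mark}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\rl}[1]{[\mathit{#1}]}

\title{Terminating Hybrid Tableaus for All Universal\\ Classes of Transitive Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

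\begin{document}

\maketitle

\begin{abstract}
We give a sound, complete and terminating tableau calculus for hybrid logic over every class of transitive frames defined by a universal first-order sentence, with or without seriality. The language may contain further modalities, linked to the transitive one by arbitrary universal conditions, provided that their relations have semi-induced matchings of bounded size. This admits the global and difference modalities over all these classes, and the past modality over orders of bounded width and interval orders. The calculus decides satisfiability in \NEXP, which is optimal for some fixed class. We also show that the bound on matchings cannot be relaxed, and we give a universal class of strict partial orders over which adding either the past modality or the density axiom makes satisfiability undecidable.
\end{abstract}

{\small
\begin{description}
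\item[Keywords:] Hybrid logic, tableau calculus, decision procedure, transitive frame, universal frame condition, Ramsey's theorem.
\end{description}
}

\section{Introduction}

\subsection{Background and Results}

Which assumptions about the order of time can a terminating proof system accommodate? Hybrid logic is a natural setting for this question. Its \emph{nominals}, atoms that name single worlds, express conditions such as irreflexivity that ordinary modal formulas cannot \cite{blackburn1993}. These conditions are easy to turn into tableau rules. The difficulty is termination: together with transitivity they destroy the finite frame property, so a finite open branch has to stand for an infinite model.

Bolander and Blackburn \cite{bolander2009} asked what general termination results hold for such combinations, and for which languages. Nishimura \cite{nishimura2025} obtained terminating complete calculi for five classes: strict partial orders, serial (or unbounded) strict partial orders, partial orders, strict total orders and total orders. He suggested that a similar treatment should be possible for other diamond-free pure axioms, known as \emph{$F$-free} axioms. Every such axiom defines a universal first-order condition.

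We treat all universal conditions at once, and in a richer language. Call a relation $S$ \emph{$m$-narrow} if there are no $m+1$ pairs $(x_j,y_j)$ with $x_j\neq y_j$ such that $x_jSy_{j'}$ holds exactly when $j=j'$.

\begin{theorem}\label{thm:intro}
Consider frames with a transitive relation and finitely many further relations. Let $\mathcal K$ be a class of such frames defined by a universal first-order sentence, possibly together with seriality conditions. Suppose that, for some $m$, the further relations are $m$-narrow throughout $\mathcal K$. Then hybrid logic with $@$ and a modality for each relation has a sound, complete and terminating tableau calculus for $\mathcal K$, and satisfiability is in \NEXP. The same holds for the class of finite members of $\mathcal K$.
\end{theorem}

The calculus is read off directly from the defining conditions and $m$. The theorem covers the five classes above and every finite set of $F$-free axioms combined with transitivity, with the global and difference modalities included. It covers the past modality over every universal class of interval orders or of orders of bounded width. An additional argument gives calculi with the past and global modalities for all five classes.

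We then locate the limits of the theorem.
\begin{itemize}
\item For one fixed universal class with a single transitive relation, satisfiability is \NEXP-complete (Theorem~\ref{thm:hard}).
\item A universal class of relations can be combined decidably with a transitive relation, under all universal conditions, if and only if it is $m$-narrow for some $m$ (Theorem~\ref{thm:iff}).
\item Over one fixed universal class of strict partial orders, satisfiability becomes undecidable if we add the past modality. It also becomes undecidable if we instead add the density axiom (Theorem~\ref{thm:undec}).
\end{itemize}

Our calculus has no loop check. Each new nominal carries a bounded list of numerical \emph{stamps}, and a rule copies statements along order-preserving changes of stamps. Ramsey's theorem makes this rule sound. For completeness we copy a finite open branch along all stamps. A violation of a universal condition involves only boundedly many stamps, so it would already have appeared on the finite branch.

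\subsection{Related Works}

Terminating hybrid tableaus were developed by Bolander and Blackburn \cite{bolander2007,bolander2009}. Kaminski and Smolka \cite{kaminski2009} handle the difference and converse modalities with reflexive and transitive relations. The general blocking mechanism of Schmidt and Tishkovsky \cite{schmidt2011} relies on finite models, which are not available here. Nishimura \cite{nishimura2025} overcomes this for his five classes by combining loop checks with Segerberg's bulldozing \cite{segerberg1971}.

The closest decidability result is due to Michaliszyn and Otop \cite{michaliszyn2013}; see \cite{michaliszyn2026} for a recent account of the area. They prove that satisfiability and finite satisfiability of \emph{basic modal logic} are in \NEXP\ over each universal class of transitive frames. That special case of our complexity bound is theirs. Theorem~\ref{thm:intro} adds nominals, further modalities with arbitrary universal interactions, and a terminating calculus. Without transitivity, universal conditions can cause undecidability \cite{hemaspaandra1996,michaliszyn2015}, and with two relations even Horn conditions can \cite{michaliszyn2015}.

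Several of our tools are classical. Order-indiscernible models go back to Ramsey \cite{ramsey1930} and to Ehrenfeucht and Mostowski \cite{ehrenfeucht1956}. Selecting witnesses along a decreasing set of diamonds is familiar from selective filtration \cite{fine1985}. We turn frame conditions into rules as in labelled calculi \cite{negri2005}. Narrowness is a directed version of bounded matching index in graph theory; see, for example, \cite{dreier2026}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the language and the frame conditions. Section~\ref{sec:calc} defines the calculus and proves Theorem~\ref{thm:intro}. Section~\ref{sec:orders} applies it to ordered models, including tense logic. Section~\ref{sec:limits} contains the lower bounds, and Section~\ref{sec:future} lists remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kripke Semantics for Hybrid Logic}

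Fix modal indices $a\in\{0,\dots,\ell\}$, where $\ell\geq0$. We use formulas in negation normal form:
\[
\varphi::=p\mid\neg p\mid i\mid\neg i\mid\top\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\Dia_a\varphi\mid\Box_a\varphi\mid @_i\varphi .
\]
Here $p$ is a propositional variable and $i$ is a nominal. Other negations and implications abbreviate their normal forms. A formula is \emph{constant} if it contains neither propositional variables nor nominals.

A \emph{frame} is a nonempty set $W$ with binary relations $R_0,\dots,R_\ell$. A \emph{model} $\M$ adds a valuation $V$ that assigns a subset of $W$ to each variable and a singleton $\{i^V\}$ to each nominal $i$. The operators $\Dia_a$ and $\Box_a$ quantify over $R_a$-successors, and $\M,w\models @_i\varphi$ means $\M,i^V\models\varphi$. A formula is \emph{satisfiable} over a class of frames if it holds at some world of a model on one of them. We omit the index $0$, and we call $R_1,\dots,R_\ell$ the \emph{side relations}.

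\subsection{Frame Conditions}

\begin{definition}
An \emph{axiom} is an expression
\[
\alpha_1\land\dots\land\alpha_r\to\beta_1\lor\dots\lor\beta_s\qquad(r\geq0,\ s\geq1).
\]
Each $\alpha_j$ has the form $xR_ay$ or $x\doteq y$. Each $\beta_j$ has one of these forms or the form $@_x\chi$ with $\chi$ constant. The variables are universally quantified over worlds, $\doteq$ denotes equality, and $@_x\chi$ says that $\chi$ holds at $x$.

A \emph{specification} $\Sigma$ is a finite set of axioms containing $xRy\land yRz\to xRz$. A \emph{$\Sigma$-frame} is a frame that satisfies all its axioms.
\end{definition}

Every universal first-order sentence about frames is equivalent to finitely many axioms: take its clauses, and write $@_x\bot$ for an empty conclusion. Seriality of $R_a$ is the axiom $@_x\Dia_a\top$. A formula without propositional variables and diamonds has a universal standard translation, so $F$-free axioms are included too.

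\begin{definition}
Let $S$ be a binary relation. A \emph{semi-induced matching} of $S$ is a family of pairs $(x_j,y_j)$ such that $x_j\neq y_j$, and $x_jSy_{j'}$ holds if and only if $j=j'$. For $m\geq1$, the relation $S$ is \emph{$m$-narrow} if each such family has at most $m$ members.
\end{definition}

In a semi-induced matching the $x_j$ are pairwise distinct, and so are the $y_j$.

\begin{example}\label{ex:narrow}\leavevmode
\begin{enumerate}[(a)]
\item The relation $W\times W$ is $1$-narrow, and inequality is $2$-narrow. They interpret the \emph{global} and \emph{difference} modalities.
\item The converse of an $m$-narrow relation is $m$-narrow. The converse of $R$ interprets the \emph{past} modality $\Dia^-$.
\item A transitive relation has \emph{width at most $m$} if no $m+1$ distinct worlds are pairwise unrelated. Such a relation is $m$-narrow. Indeed, in a semi-induced matching, $x_jSx_{j'}$ with $j\neq j'$ would give $x_jSy_{j'}$. In particular, total and strict total orders are $1$-narrow.
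\item An \emph{interval order} is a strict partial order in which $x<y$ and $x'<y'$ imply $x<y'$ or $x'<y$. It is $1$-narrow.
\end{enumerate}
Axioms can force a side relation to be $W\times W$, inequality, or the converse of $R$.
\end{example}

\section{Tableau Calculus for Transitive Frames}\label{sec:calc}

Throughout this section, fix a specification $\Sigma$, a number $m\geq1$, and a \emph{root formula} $@_{i_0}\varphi_0$, where $i_0$ does not occur in $\varphi_0$.

\subsection{Definition}

Let $N$ be the set of nominals in the root formula. Let $\Gamma$ consist of the subformulas of $\varphi_0$ and of the constant formulas in $\Sigma$. Let $k\geq3$ be the largest number of variables in an axiom of $\Sigma$. Put
\[
\Delta=\{\psi\mid\Dia_0\psi\in\Gamma\},\qquad d=|\Delta|,\qquad K=k(d+1).
\]
The new nominals of the calculus are words of the following kind.

\begin{definition}
A \emph{label} is a word
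\[
\sigma=b\,(\psi_1,n_1)\cdots(\psi_h,n_h)\qquad(0\leq h\leq d,\ \psi_j\in\Delta).
\]
Its \emph{base} $b$ is either a nominal in $N$ or a triple $\langle\Dia_a\psi,c,n_0\rangle$ with $a\geq1$, $\Dia_a\psi\in\Gamma$ and $1\leq c\leq m$. The numbers $n_j$ are its \emph{stamps}. They must be positive integers that strictly increase from left to right.

We write $h(\sigma)$ for $h$ and $\last(\sigma)$ for the largest stamp, with $\last(i)=0$ for $i\in N$. If $h>0$, then $\sigma^-$ is $\sigma$ without its final pair.

A \emph{statement} has the form $@_\sigma\varphi$ with $\varphi\in\Gamma$, or $\sigma R_a\tau$, or $\sigma\doteq\tau$.
\end{definition}

The last two forms play the roles of the usual formulas $@_\sigma\Dia_a\tau$ and $@_\sigma\tau$. A label has at most $d+1$ stamps.

\begin{definition}
A \emph{copy} of a label or statement is obtained by applying one strictly increasing map to all the stamps in it. A label or statement is \emph{normal} if its set of stamps is $\{1,\dots,r\}$ for some $r\geq0$.
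\end{definition}

Being a copy is an equivalence relation. Each class has exactly one normal member, and there are finitely many classes.

\begin{definition}
Let $\Dia_a\psi\in\Gamma$ and $n>\last(\sigma)$. The set $\Wit_a(\sigma,\psi,n)$ of \emph{candidate witnesses} is defined as follows.
\begin{itemize}
\item For $a=0$, it contains $\sigma(\psi,n)$ if $h(\sigma)<d$, and $\sigma^-(\psi,n)$ if $h(\sigma)>0$.
\item For $a\geq1$, it consists of $\sigma$ and the labels $\langle\Dia_a\psi,c,n\rangle$ for $1\leq c\leq m$.
\end{itemize}
\end{definition}

This set is nonempty. For the transitive relation, a witness is thus either a child of $\sigma$ or a later sibling of $\sigma$.

Let $\Sigma^{=}$ be $\Sigma$ together with the following \emph{equality axioms}, for all indices $a$:
\begin{gather*}
x\doteq x,\qquad x\doteq y\to y\doteq x,\qquad x\doteq y\land y\doteq z\to x\doteq z,\\
x\doteq y\land xR_az\to yR_az,\qquad x\doteq y\land zR_ax\to zR_ay.
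\end{gather*}
A label is \emph{available} on a branch if it occurs there or belongs to $N$.

\begin{figure}[t]
\begin{gather*}
\dfrac{@_\sigma(\varphi\land\psi)}{@_\sigma\varphi,\ @_\sigma\psi}\,[\land]
\qquad
\dfrac{@_\sigma(\varphi\lor\psi)}{@_\sigma\varphi\mid @_\sigma\psi}\,[\lor]
\qquad
\dfrac{@_\sigma @_i\varphi}{@_i\varphi}\,[@]
\qquad
\dfrac{@_\sigma i}{\sigma\doteq i}\,\rl{Nom}
\\[2ex]
\dfrac{@_\sigma\varphi,\ \sigma\doteq\tau}{@_\tau\varphi}\,\rl{Id}
\qquad
\dfrac{@_\sigma\Box_a\varphi,\ \sigma R_a\tau}{@_\tau\varphi}\,[\Box]
\qquad
\dfrac{\alpha_1,\dots,\alpha_r}{\beta_1\mid\dots\mid\beta_s}\,\rl{Ax}^{*1}
\\[2ex]
\dfrac{@_\sigma\Dia_a\psi}{\sigma R_a\tau_1,\ @_{\tau_1}\psi\mid\dots\mid\sigma R_a\tau_s,\ @_{\tau_s}\psi}\,[\Dia]^{*2}
\qquad
\dfrac{F}{F'}\,\rl{Copy}^{*3}
\qquad
\dfrac{}{\sigma\doteq\sigma'}\,\rl{Fin}^{*4}
\end{gather*}
{\small
*1: $\alpha_1\land\dots\land\alpha_r\to\beta_1\lor\dots\lor\beta_s$ results from an axiom of $\Sigma^{=}$ by substituting available labels for its variables.

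*2: $\sigma$ is normal, and $\{\tau_1,\dots,\tau_s\}=\Wit_a(\sigma,\psi,\last(\sigma)+1)$.

*3: $F'$ is a copy of the statement $F$, and all its stamps are at most $K$.

*4: $\sigma$ and $\sigma'$ are available and are copies of each other.
}
\caption{The rules. Vertical bars separate alternatives.}
\label{fig:rules}
\end{figure}

\begin{definition}
The calculus $\TAB(\Sigma,m)$ has all the rules of Figure~\ref{fig:rules} except $\rl{Fin}$. The calculus $\TABf(\Sigma,m)$ has all of them.

A set of statements is \emph{closed} if it contains $@_\sigma\bot$, or both $@_\sigma p$ and $@_\sigma\neg p$, or both $\sigma\doteq i$ and $@_\sigma\neg i$. Otherwise it is \emph{open}.

A \emph{tableau} starts with the root formula. A rule instance may be applied to an open branch if its premises are on the branch and none of its alternatives is already contained in the branch. An open branch is \emph{saturated} if no instance applies to it. A tableau is \emph{closed} if all its branches are closed.
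\end{definition}

\begin{example}
Let $\Sigma$ define the strict partial orders, and let $\varphi_0=\Dia\top\land\Box\Dia\top$. Then $d=1$ and $K=6$. Write $j_n$ for the label $i_0(\top,n)$.

The rules $[\land]$, $[\Dia]$ and $[\Box]$ give $i_0Rj_1$ and $@_{j_1}\Dia\top$. The only candidate witness for $j_1$ is $j_2$, so we obtain $j_1Rj_2$. Now $\rl{Copy}$ gives $i_0Rj_n$ and $j_nRj_{n'}$ for all $n<n'\leq6$, and the branch saturates without closing. It represents the frame $(\mathbb N,<)$.

With $\rl{Fin}$ we also obtain $j_1\doteq j_2$, hence $j_2Rj_2$, and irreflexivity closes the branch. This agrees with the fact that $\varphi_0$ has no model on a finite strict partial order.
\end{example}

\subsection{Termination Property}

\begin{theorem}\label{thm:term}
Every tableau in either calculus is finite. Each branch has at most $|\Gamma|L+(\ell+2)L^2$ distinct statements, where
\[
L=(|N|+mK|\Gamma|)(dK+1)^d .
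\]
\end{theorem}

\begin{proof}
Only $\rl{Copy}$ and $[\Dia]$ introduce stamps. The former is restricted to stamps at most $K$. The latter applies to normal labels, so its new stamp is at most $d+2\leq K$. There are at most $L$ labels whose stamps are all at most $K$, which gives the bound. Every rule application adds a new statement to each resulting branch and has finitely many alternatives. Hence the tableau is finite.
\end{proof}

So, in whatever order the rules are applied, we reach a tableau in which each branch is closed or saturated.

\subsection{Soundness}

The rules $[\Dia]$ and $\rl{Copy}$ are not sound under arbitrary assignments of worlds to labels. We construct one assignment under which they are. In this subsection, $\M$ is a model of the root formula on a $\Sigma$-frame whose side relations are $m$-narrow.

\begin{definition}
An \emph{interpretation} is a partial map $f$ from labels, with arbitrary stamps, to $W$ such that $f(i)=i^V$ for all $i\in N$. A statement is \emph{true under $f$} if its labels lie in $\dom(f)$ and it holds in $\M$ when each label $\sigma$ is read as $f(\sigma)$.
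\begin{itemize}
\item $f$ is \emph{witnessing} if, whenever $@_\sigma\Dia_a\psi$ is true and $n>\last(\sigma)$, there is $\tau\in\Wit_a(\sigma,\psi,n)$ such that $\sigma R_a\tau$ and $@_\tau\psi$ are true.
\item $f$ is \emph{homogeneous} if every copy of a true statement is true.
\end{itemize}
\end{definition}

Put $D(w)=\{\psi\in\Delta\mid\M,w\models\Dia\psi\}$. By transitivity, $wRv$ implies $D(v)\subseteq D(w)$.

\begin{lemma}\label{lem:trans}
For every world $w$ there are worlds $w[\psi,n]$, for $\psi\in D(w)$ and $n\geq1$, with the following properties.
\begin{enumerate}[(a)]
\item $w\mathrel Rw[\psi,n]$ and $\M,w[\psi,n]\models\psi$.
\item If $D(w[\psi,n])=D(w)$, then $w[\psi,n]\mathrel Rw[\chi,n']$ for all $\chi\in D(w)$ and $n'>n$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the pairs $(\psi,n)$ in order of nondecreasing $n$. We keep a \emph{current} world $u$ with $D(u)=D(w)$, starting with $u=w$. At the pair $(\psi,n)$, let $w[\psi,n]$ be a successor of $u$ that satisfies $\psi$. If $D(w[\psi,n])=D(w)$, it becomes the current world. Otherwise $u$ remains current. By transitivity, a world that becomes current sees every world chosen afterwards. This gives (a) and (b).
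\end{proof}

\begin{lemma}\label{lem:narrow}
Let $S$ be $m$-narrow, and let $X$ and $Y$ be sets of worlds with $X$ finite. Suppose that every $x\in X$ has an $S$-successor in $Y$, and that no $x\in X\cap Y$ satisfies $xSx$. Then some $Y_0\subseteq Y$ with $|Y_0|\leq m$ contains an $S$-successor of every $x\in X$.
\end{lemma}

\begin{proof}
Take a minimal finite $Y_0\subseteq Y$ that contains a successor of every $x\in X$. By minimality, for each $y\in Y_0$ there is $x_y\in X$ whose only successor in $Y_0$ is $y$. The hypothesis gives $x_y\neq y$. So the pairs $(x_y,y)$ form a semi-induced matching, and $|Y_0|\leq m$.
\end{proof}

\begin{lemma}\label{lem:wit}
There is a witnessing interpretation.
\end{lemma}

\begin{proof}
Fix the worlds $w[\psi,n]$ of Lemma~\ref{lem:trans} for every $w$. We define $f(\tau)$ by recursion on $n=\last(\tau)$, starting with $f(i)=i^V$. Let $n\geq1$, and suppose that the finitely many labels $\sigma$ with $\last(\sigma)<n$ have been treated.

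First consider $\Dia_a\psi\in\Gamma$ with $a\geq1$. Let $Y$ be the set of worlds satisfying $\psi$. Let $X$ be the set of those values $f(\sigma)$, with $\last(\sigma)<n$, that have an $R_a$-successor in $Y$ but are not themselves such a successor. Lemma~\ref{lem:narrow} gives $Y_0=\{y_1,\dots,y_r\}$ with $r\leq m$. Put $f(\langle\Dia_a\psi,c,n\rangle)=y_c$ for $c\leq r$.

Next, call $\rho\in\dom(f)$ \emph{fertile} if $h(\rho)=0$ or $D(f(\rho))\neq D(f(\rho^-))$. For every fertile $\rho$ with $\last(\rho)<n$ and every $\psi\in D(f(\rho))$, put
\[
f(\rho(\psi,n))=f(\rho)[\psi,n].
\]
All other labels with last stamp $n$ remain undefined. Only fertile labels receive children, and $D$ strictly shrinks from a label to a fertile child. Hence every fertile $\rho$ satisfies $|D(f(\rho))|\leq d-h(\rho)$. In particular, $h(\rho)<d$ whenever $D(f(\rho))\neq\emptyset$, so the words $\rho(\psi,n)$ above are labels.

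To see that $f$ is witnessing, let $@_\sigma\Dia_a\psi$ be true and $n>\last(\sigma)$. If $a\geq1$, then either $\sigma$ is its own witness, or $f(\sigma)$ belongs to the set $X$ used at stage $n$. In the latter case some $\langle\Dia_a\psi,c,n\rangle$ is a witness.

If $a=0$ and $\sigma$ is fertile, then $\sigma(\psi,n)$ is a witness by Lemma~\ref{lem:trans}(a). If $a=0$ and $\sigma$ is not fertile, then $\sigma=\rho(\chi,n')$ for a fertile $\rho$ and some $n'<n$. Moreover, $\psi\in D(f(\sigma))=D(f(\rho))$. So $\rho(\psi,n)=\sigma^-(\psi,n)$ lies in $\dom(f)$, and it is a witness by Lemma~\ref{lem:trans}(a) and (b).
\end{proof}

We use the infinite Ramsey theorem \cite{ramsey1930}: if the $K$-element sets of positive integers are coloured with finitely many colours, then all $K$-element subsets of some infinite set have the same colour.

\begin{lemma}\label{lem:hom}
There is a witnessing and homogeneous interpretation.
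\end{lemma}

\begin{proof}
Let $f$ be witnessing. A statement has at most $2(d+1)\leq K$ stamps. Colour a set $\{x_1<\dots<x_K\}$ by the set of normal statements that become true under $f$ when each stamp $j$ is replaced by $x_j$. There are finitely many colours. Let $H$ be an infinite set whose $K$-element subsets all have one colour $C$, and let $\pi$ be its increasing enumeration.

Write $\sigma^\pi$ and $F^\pi$ for the results of applying $\pi$ to all stamps, and put $g(\sigma)=f(\sigma^\pi)$ whenever the latter is defined. A statement $F$ is true under $g$ if and only if $F^\pi$ is true under $f$. Since $\pi$ maps $\Wit_a(\sigma,\psi,n)$ onto $\Wit_a(\sigma^\pi,\psi,\pi(n))$, the interpretation $g$ is witnessing.

The stamps of $F^\pi$ form an initial segment of some $K$-element subset of $H$. Therefore $F$ is true under $g$ if and only if its normal copy belongs to $C$. This condition is the same for all copies of $F$, so $g$ is homogeneous.
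\end{proof}

\begin{theorem}\label{thm:sound}
Suppose that $\varphi_0$ is satisfiable on a $\Sigma$-frame whose side relations are $m$-narrow. Then no tableau for $@_{i_0}\varphi_0$ in $\TAB(\Sigma,m)$ is closed. If this frame is finite, the same holds in $\TABf(\Sigma,m)$.
\end{theorem}

\begin{proof}
Let $i_0$ name a world satisfying $\varphi_0$, and take $g$ from Lemma~\ref{lem:hom}. We show that every tableau has a branch all of whose statements are true under $g$. Such a branch is open.

The root formula is true. Suppose that a rule is applied to a branch of true statements. All its available labels lie in $\dom(g)$. For $\rl{Ax}$, some alternative is true because the frame satisfies $\Sigma^{=}$. For $[\Dia]$, some alternative is true because $g$ is witnessing. The conclusion of $\rl{Copy}$ is true because $g$ is homogeneous. The rules $[\land]$, $[\lor]$, $[@]$, $\rl{Nom}$, $\rl{Id}$ and $[\Box]$ follow directly from the semantics.

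For $\rl{Fin}$, let $W$ be finite and let $\sigma\in\dom(g)$ have at least one stamp; the case without stamps is trivial. Since $\sigma\doteq\sigma$ is true, all copies of $\sigma$ lie in $\dom(g)$. For copies $\rho,\rho'$ of $\sigma$, write $\rho\ll\rho'$ if all stamps of $\rho$ are smaller than all stamps of $\rho'$. In an infinite $\ll$-increasing sequence of copies, two have the same value. By homogeneity, $g(\rho)=g(\rho')$ whenever $\rho\ll\rho'$. Any two copies are $\ll$-below a common third one, so all copies of $\sigma$ have the same value.
\end{proof}

\subsection{Completeness}

Let $\Theta$ be an open saturated branch. Let $\Theta^\infty$ be the set of all copies of its statements, with no bound on the stamps. Let $\Lambda$ consist of $N$ and all labels occurring in $\Theta^\infty$.

\begin{lemma}\label{lem:infty}
The set $\Theta^\infty$ has the following properties.
\begin{enumerate}[(a)]
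\item It is open.
\item Consider an instance of a rule of the calculus other than $[\Dia]$ and $\rl{Copy}$, with all labels of $\Lambda$ counted as available. If its premises lie in $\Theta^\infty$, then so does one of its alternatives.
\item If $@_\sigma\Dia_a\psi\in\Theta^\infty$, then $\sigma R_a\tau$ and $@_\tau\psi$ lie in $\Theta^\infty$ for some $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By saturation under $\rl{Copy}$, every statement of $\Theta^\infty$ whose stamps are at most $K$ belongs to $\Theta$. By the axiom $x\doteq x$, we have $\sigma\doteq\sigma\in\Theta^\infty$ for all $\sigma\in\Lambda$. Consequently, every copy of a label in $\Lambda$ whose stamps are at most $K$ is available on $\Theta$.

An instance as in (b) involves at most $k$ labels, and hence at most $k(d+1)=K$ stamps. Renumber all these stamps simultaneously as $1,\dots,r$, preserving their order. The result is an instance of the same rule. Its premises lie in $\Theta$, and its labels are available there. By saturation, one of its alternatives is contained in $\Theta$. Undoing the renumbering proves (b). The same renumbering would move a closed subset of $\Theta^\infty$ into $\Theta$, which proves (a).

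For (c), let $\sigma_0$ be the normal copy of $\sigma$, with stamps $1,\dots,r$. Then $@_{\sigma_0}\Dia_a\psi\in\Theta$. By saturation, $\sigma_0R_a\tau_0$ and $@_{\tau_0}\psi$ lie in $\Theta$ for some $\tau_0$ with stamps in $\{1,\dots,r+1\}$. Extend the increasing map that takes $\sigma_0$ to $\sigma$ by sending $r+1$ to $\last(\sigma)+1$. Let $\tau$ be the image of $\tau_0$.
\end{proof}

Write $\sigma\sim\tau$ if $\sigma\doteq\tau\in\Theta^\infty$. By Lemma~\ref{lem:infty}(b) for the equality axioms, $\sim$ is an equivalence relation on $\Lambda$, and the relations below are well defined on its classes.

\begin{definition}
The model $\M^\Theta$ has the set of worlds $\Lambda/{\sim}$, and
\begin{align*}
[\sigma]R_a[\tau]&\iff\sigma R_a\tau\in\Theta^\infty,\\
V(p)&=\{[\sigma]\mid @_\sigma p\in\Theta^\infty\},\\
V(i)&=\{[i]\}\quad\text{for }i\in N.
\end{align*}
All other nominals name $[i_0]$.
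\end{definition}

\begin{lemma}\label{lem:truth}
If $@_\sigma\varphi\in\Theta^\infty$, then $\M^\Theta,[\sigma]\models\varphi$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$ and Lemma~\ref{lem:infty}. The cases $p$ and $\top$ are immediate, and $\bot$ does not occur by openness. If $@_\sigma\neg p\in\Theta^\infty$ and $[\sigma]\in V(p)$, then $\rl{Id}$ gives $@_\sigma p$, contradicting openness. The case $i$ follows from $\rl{Nom}$, and the case $\neg i$ from openness.

The cases $\land$, $\lor$, $@_i$ and $\Box_a$ follow from the corresponding rules and the induction hypothesis. The case $\Dia_a$ follows from Lemma~\ref{lem:infty}(c) and the induction hypothesis.
\end{proof}

\begin{theorem}\label{thm:complete}
If a tableau for $@_{i_0}\varphi_0$ in $\TAB(\Sigma,m)$ has an open saturated branch, then $\varphi_0$ is satisfiable on a $\Sigma$-frame. For $\TABf(\Sigma,m)$, this frame can be taken finite.
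\end{theorem}

\begin{proof}
By Lemma~\ref{lem:truth}, $\M^\Theta,[i_0]\models\varphi_0$. Suppose that the premises of an axiom of $\Sigma$ hold of some worlds of $\M^\Theta$, and choose labels representing these worlds. The corresponding statements lie in $\Theta^\infty$. By Lemma~\ref{lem:infty}(b), so does one of the conclusions. This conclusion holds in $\M^\Theta$, by definition or by Lemma~\ref{lem:truth}. Hence the frame satisfies $\Sigma$.

In the presence of $\rl{Fin}$, each label of $\Lambda$ is equivalent to its normal copy. So there are only finitely many worlds.
\end{proof}

We can now state the precise form of Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Suppose that the side relations of every $\Sigma$-frame are $m$-narrow. Then $\TAB(\Sigma,m)$ terminates, and $@_{i_0}\varphi_0$ has a closed tableau if and only if $\varphi_0$ is unsatisfiable over the $\Sigma$-frames. The same holds for $\TABf(\Sigma,m)$ and the finite $\Sigma$-frames. Both satisfiability problems are in \NEXP, even when $\Sigma$ and such an $m$, written in binary, are part of the input.
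\end{theorem}

\begin{proof}
The claims about the calculi follow from Theorems~\ref{thm:term}, \ref{thm:sound} and~\ref{thm:complete}. To decide satisfiability, apply the rules along a single branch, guessing an alternative at each step, and accept if the branch becomes open and saturated. The number of steps, and the number of rule instances to inspect at each step, are bounded by a polynomial in $L^k$ and the input size. This is exponential in the input size.
\end{proof}

\section{For Ordered Models and Tense Logic}\label{sec:orders}

\begin{corollary}\label{cor:orders}
Let $\mathcal K$ be the class of transitive frames $(W,R)$ satisfying a given universal sentence, or the class of its serial members.
\begin{enumerate}[(a)]
\item Hybrid logic with $@$ and the global and difference modalities has a sound, complete and terminating tableau calculus for $\mathcal K$.
\item If all members of $\mathcal K$ are $m$-narrow for some $m$, then the past modality can be added as well, and satisfiability over $\mathcal K$ is in NP.
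\end{enumerate}
\end{corollary}

\begin{proof}
Specify the additional modalities as side relations, and apply Example~\ref{ex:narrow} and Theorem~\ref{thm:main}. For the NP bound, introduce one more side relation with axioms making it equal to $R$. Use its modalities in place of $\Dia_0$ and $\Box_0$, both in the input and in the seriality axiom. Then $d=0$, so $L=|N|+mk|\Gamma|$. For fixed $\Sigma$ and $m$, the procedure of Theorem~\ref{thm:main} now runs in polynomial time.
\end{proof}

Part (a) includes the five classes of \cite{nishimura2025}. It also includes every combination of transitivity with irreflexivity, symmetry, asymmetry, anti-symmetry, intransitivity, uniqueness and tree-likeness, the conditions singled out in \cite{bolander2009}. Part (b) includes every universal class of interval orders or of orders of bounded width. For linear orders, an NP bound for hybrid tense logic is already in \cite{areces2000}.

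Three of the five classes are not narrow. They can still be treated with the past modality, because Theorem~\ref{thm:sound} needs only one narrow model. The next proof is the filtration and bulldozing argument used by Blackburn \cite{blackburn1993}, with the width recorded.

\begin{theorem}\label{thm:tense}
Let $\mathcal K$ be the class of strict partial orders, of serial strict partial orders, or of partial orders. Let $\Sigma$ specify $\mathcal K$ with two side relations, the converse of $R$ and $W\times W$. Given a root formula $@_{i_0}\varphi_0$, let $\Gamma'$ consist of its subformulas and those of $\Box(i\lor\Box\neg i)$ for $i\in N$. Then it has a closed tableau in $\TAB(\Sigma,2^{|\Gamma'|})$ if and only if $\varphi_0$ is unsatisfiable over $\mathcal K$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:term}, \ref{thm:sound} and~\ref{thm:complete} and Example~\ref{ex:narrow}, it suffices to turn a model of the root formula on a frame in $\mathcal K$ into one of width at most $2^{|\Gamma'|}$.

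The \emph{type} of a world is the set of formulas of $\Gamma'$ true there. Let $W'$ be the set of realized types, and let $R'$ be the transitive closure of the image of $R$. The relation $R'$ inherits seriality and reflexivity from $R$. Since $R$ is transitive, $sR't$ and $\Box\psi\in s$ imply $\psi,\Box\psi\in t$, and likewise for past boxes in the opposite direction. Make an atom true at the types containing it. By induction on formulas, each type then satisfies its members.

Let $s$ be the type of $i^V$, where $i\in N$. It is the only type containing $i$. In the strict cases $\Box\neg i\in s$, so $sR's$ fails. For partial orders, $\Box(i\lor\Box\neg i)\in s$. If $sR'tR's$, then $\Box\neg i\notin t$, so $i\in t$ and $t=s$.

A \emph{cluster} is a maximal nonempty set on which $R'$ is universal. We have shown that a named type lies in no cluster in the strict cases, and forms a cluster by itself for partial orders. Order each cluster $C$ without a named type linearly, and replace it by $\mathbb Z\times C$ with the lexicographic order. Take this order strict or reflexive according to $\mathcal K$. Pull back the valuation and all other instances of $R'$ along the projection to $W'$.

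The projection is surjective and is a bounded morphism for both the order and its converse, because $\mathbb Z$ has no endpoints. Each named type has one preimage. Hence the root formula remains true, and seriality is preserved. The new frame belongs to $\mathcal K$ and is a union of at most $|W'|\leq2^{|\Gamma'|}$ chains.
\end{proof}

\section{Limits of the Result}\label{sec:limits}

\subsection{Complexity}

Consider the following universal condition on a single transitive relation.
\begin{description}
\item[$(*)$] Let $a,b,c$ be distinct reflexive worlds with $aRbRc$. Then a world that does not see $a$ has at most one irreflexive successor that sees $c$ but not $b$.
\end{description}
We use it to identify nodes of binary trees. Kazakov and Pratt-Hartmann \cite{kazakov2009} use counting modalities for a similar purpose.

\begin{theorem}\label{thm:hard}
Satisfiability of hybrid formulas over the transitive frames $(W,R)$ satisfying $(*)$ is \NEXP-complete.
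\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, we are given a Boolean circuit $C$ and ask whether there are $g_1,g_2\colon\{0,1\}^n\to\{0,1\}^2$ such that
\[
C(u_1,u_2,g_1(u_1),g_2(u_2))=1\quad\text{for all }u_1,u_2\in\{0,1\}^n.
\]
This is \NEXP-hard. It includes $3$-colourability of a graph whose adjacency relation is given by a circuit, which is \NEXP-complete \cite{papadimitriou1986}: let $C$ reject the fourth colour, require equal colours if $u_1=u_2$, and require different colours if $u_1,u_2$ are adjacent.

For $e\in\{1,2\}$, use variables $P_l$ and $T^e_l$ for $0\leq l\leq n$, a vector $q^e=(q^e_1,\dots,q^e_n)$ of variables, and a two-bit vector $\gamma_e$. We also use a variable for each gate of $C$. Write $T^e_{l,\beta}$ for $T^e_l\land(q^e_l=\beta)$, and $\boxdot\psi$ for $\psi\land\Box\psi$. For every $z=(e,l,\beta)$ with $l<n$ and $\beta\in\{0,1\}$, take nominals $a_z,b_z,c_z$.

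Our formula is a conjunction of three parts. The first is $P_0\land\Dia T^1_0\land\Dia T^2_0$. The second says, using $@$, that $a_z,b_z,c_z$ are distinct reflexive worlds with $a_zRb_zRc_z$, for each $z$. The third is $\boxdot$ applied to the following formulas, for all $z=(e,l,\beta)$:
\begin{align}
P_l&\to\bigwedge_{\beta_1,\beta_2}\Dia\Bigl(P_{l+1}\land\bigwedge_{e'}\bigl(\Dia T^{e'}_{l+1,\beta_{e'}}\land\boxdot(P_n\to q^{e'}_{l+1}=\beta_{e'})\bigr)\Bigr),\label{eq:P}\\
T^e_l&\to\Dia T^e_{l+1,\beta},\label{eq:T}\\
P_l&\to\Box\neg a_z,\label{eq:a}\\
T^e_{l+1,\beta}&\to\Box\neg T^e_{l+1}\land\Box\neg b_z\land\Dia c_z,\label{eq:b}\\
P_n&\to C(q^1,q^2,\gamma_1,\gamma_2)\land\bigwedge_{\gamma}\bigl(\gamma_e=\gamma\to\Box(T^e_n\to\gamma_e=\gamma)\bigr).\label{eq:C}
\end{align}
Here $C(\dots)$ says that the gate variables are computed correctly and that the output is $1$. The formula has polynomial size.

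Suppose it holds at a world $w$. Starting from a $T^e_0$-successor of $w$, use \eqref{eq:T} to choose a binary tree of worlds $t^e_u$, for words $u$ of length at most $n$. Starting from $w$ itself, use \eqref{eq:P} to choose a tree of worlds $p_{u_1,u_2}$ with $|u_1|=|u_2|\leq n$.

We claim that $p_{u_1,u_2}$ sees $t^e_{u_e}$. This holds for empty words. Assume it for words of length $l$. By \eqref{eq:P}, the child $p_{u_1\beta_1,u_2\beta_2}$ sees some $y$ satisfying $T^e_{l+1,\beta_e}$. By transitivity, $p_{u_1,u_2}$ sees both $y$ and $t^e_{u_e\beta_e}$. These two worlds are equal by \eqref{eq:a}, \eqref{eq:b} and $(*)$, applied with $z=(e,l,\beta_e)$. This proves the claim.

For words of length $n$, formula \eqref{eq:P} gives $q^e=u_e$ at $p_{u_1,u_2}$. Let $g_e(u)$ be the value of $\gamma_e$ at $t^e_u$. By the claim and \eqref{eq:C}, the functions $g_1,g_2$ solve the instance.

Conversely, given a solution, take distinct \emph{main} worlds $p_{u_1,u_2}$ and $t^e_u$ indexed as above. Their \emph{level} is the length of their words. Order each of the three trees by proper extension, and let $p_{u_1,u_2}$ see $t^e_v$ whenever $u_e$ is a prefix of $v$, possibly equal to it. This is a strict partial order along which levels do not decrease.

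For $z=(e,l,\beta)$, put $B_z=\{t^e_{u\beta}\mid |u|=l\}$, and let $A_z$ be the set of main worlds that see a member of $B_z$. Add a chain of three new reflexive worlds $a_z,b_z,c_z$, which see nothing outside this chain. A main world sees
\begin{itemize}
\item $a_z$ if and only if it lies in $A_z$ and has level less than $l$;
\item $b_z$ if and only if it lies in $A_z$;
\item $c_z$ if and only if it lies in $A_z\cup B_z$.
\end{itemize}
These three sets increase and are closed under predecessors, so the frame is transitive. The only triples to which $(*)$ applies are $(a_z,b_z,c_z)$. The irreflexive worlds seeing $c_z$ but not $b_z$ form $B_z$. A member of $A_z$ that does not see $a_z$ has level at least $l$, so it sees exactly one member of $B_z$. Thus $(*)$ holds.

Finally, let $P_l$ and $T^e_l$ mark the levels of the three trees. Let $q^e$ record the bits of the relevant word, let $\gamma_e$ record $g_e$ at level $n$, and give the gates their correct values. The formula then holds at the root of the $p$-tree.
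\end{proof}

\subsection{Undecidability}

A \emph{domino system} consists of a finite set $T$ of tiles and relations $H_1,H_2\subseteq T\times T$. Write $e_1,e_2$ for the unit vectors. A \emph{tiling} is a map $\tau\colon\mathbb Z^2\to T$ with $(\tau(u),\tau(u+e_j))\in H_j$ for all $u$ and $j$. The existence of a tiling is undecidable \cite{berger1966}. By K\"onig's lemma, it is equivalent to the existence of a tiling of $\mathbb N^2$.

Let $E=\{-1,0,1\}^2$. A \emph{mark} is a pair $(c,t)$ of a \emph{colour} $c\in\mathbb Z_6^2$ and a tile $t$. For $\varepsilon\in E$, the mark $(c',t')$ \emph{$\varepsilon$-follows} $(c,t)$ if $c'=c+\varepsilon$ and, in case $\varepsilon=e_j$, also $(t,t')\in H_j$. We encode marks by propositional formulas $\mk_\mu$, exactly one of which holds at each world. The formula $\col_c$ says that the colour is $c$.

The next lemma obtains a grid by counting two-step successors, an idea taken from \cite{hemaspaandra1996}.

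\begin{lemma}\label{lem:grid}
Let $G$ be a nonempty set with a relation $\rightsquigarrow$ and a mark for each element. Suppose that every $x\in G$ satisfies the following conditions.
\begin{enumerate}[(a)]
\item For each $\varepsilon\in E$, some $y$ with $x\rightsquigarrow y$ has a mark that $\varepsilon$-follows the mark of $x$.
\item At most $25$ elements are reachable from $x$ in exactly two steps.
\end{enumerate}
Then the domino system has a tiling.
\end{lemma}

\begin{proof}
If $x$ has colour $c$, then by (a) its two-step successors realize all $25$ colours in $c+\{-2,\dots,2\}^2$. By (b), a two-step successor is therefore determined by its colour. Let $s_j(x)$ be a successor given by (a) for $e_j$. Then $s_1s_2(x)=s_2s_1(x)$. Fix $x_0\in G$, and give $(n,n')\in\mathbb N^2$ the tile of $s_1^ns_2^{n'}(x_0)$. This is a tiling of $\mathbb N^2$.
\end{proof}

In a strict partial order, call a world \emph{inner} if it has both a predecessor and a successor.

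\begin{theorem}\label{thm:iff}
Let $\mathcal C$ be a class of frames $(W,S)$ defined by a universal sentence. The following are equivalent.
\begin{enumerate}[(a)]
\item There is $m$ such that $S$ is $m$-narrow in every member of $\mathcal C$.
\item For every specification $\Sigma$ with one side relation, satisfiability over the $\Sigma$-frames $(W,R,S)$ with $(W,S)\in\mathcal C$ is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b).

Suppose that (a) fails. By compactness, some member of $\mathcal C$ has an infinite semi-induced matching. Each of its pairs shares a world with at most two other pairs, so infinitely many pairs are pairwise disjoint. We can therefore choose disjoint pairs $(x_u,y_u)$ for $u\in\mathbb Z^2$, and one further world $r$. The subframe on these worlds belongs to $\mathcal C$, and $x_uSy_v$ holds if and only if $u=v$.

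Write $<$ for $R$. Write $y\rightsquigarrow y'$ if $y$ and $y'$ are inner and there is $x$ with $y<x$ and $xSy'$. This is an existential formula. Let $\Sigma$ say that $<$ is a strict partial order and that
\begin{description}
\item[(V1)] if $w<y<x$, $xSy'$ and $y'\neq w$, then $w<y'$;
\item[(V2)] no world has more than $25$ two-step $\rightsquigarrow$-successors.
\end{description}
These conditions are universal and do not depend on a domino system. Given such a system, consider
\[
i\land\Dia p\land\Box\bigwedge_\mu\Bigl(p\land\mk_\mu\to\bigwedge_{\varepsilon\in E}\Dia\Dia_1\bigl(p\land\neg i\land\!\!\bigvee_{\mu'\ \varepsilon\text{-follows}\ \mu}\!\!\mk_{\mu'}\bigr)\Bigr).
\]

Suppose that this formula has a model on a $\Sigma$-frame. Let $G$ be the set of successors of $i^V$ that satisfy $p$. It is nonempty, and its members are inner. By (V1), the worlds $y'$ supplied by $\Dia\Dia_1$ again belong to $G$. So Lemma~\ref{lem:grid} applies, using (V2), and there is a tiling.

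Conversely, let $\tau$ be a tiling. On the chosen subframe, put $r$ below every other world, and put $y_u<x_{u+\varepsilon}$ for $\varepsilon\in E$. The inner worlds are the $y_u$, and $y_u\rightsquigarrow y_v$ holds exactly when $v-u\in E$. This gives (V2). Every chain of three worlds starts at $r$, which gives (V1). Let $i$ name $r$, let $p$ hold exactly at the $y_u$, and give $y_u$ the mark $(u\bmod6,\tau(u))$. The formula holds at $r$. Hence (b) fails.
\end{proof}

Our last result concerns a single order. Recall that $<$ is \emph{dense} if $x<y$ implies $x<z<y$ for some $z$. Density is defined by the pure formula $\Dia i\to\Dia\Dia i$.

\begin{theorem}\label{thm:undec}
There is a class $\mathcal U$ of strict partial orders, defined by a universal sentence, for which both of the following problems are undecidable:
\begin{enumerate}[(a)]
\item satisfiability over $\mathcal U$ of hybrid formulas with $@$ and the future and past modalities;
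\item satisfiability over the dense members of $\mathcal U$ of hybrid formulas with $@$ and the future modality only.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, incomparable worlds are understood to be distinct. A \emph{source} is a world lying below two incomparable inner worlds. A world $x$ is a \emph{cell} if $x$ and some world incomparable with $x$ lie above a common inner world. Write $x\rightsquigarrow y$ if $x$ and $y$ are cells above a common inner world. These notions are existentially definable, so the following conditions define a universal class $\mathcal U$ of strict partial orders:
\begin{description}
\item[(U1)] every source lies below every cell;
\item[(U2)] no world has more than $25$ two-step $\rightsquigarrow$-successors.
\end{description}

Fix a domino system, and let $\delta$ range over $\{0,1\}^2$. For a colour $c$, let $\theta_c$ be the conjunction of
\[
\col_c,\quad\Box(\Dia\top\to\col_c),\quad\Box\Bigl(\Box\bot\to\bigvee_\delta\col_{c+\delta}\Bigr),\quad\bigwedge_\delta\Dia(\Box\bot\land\col_{c+\delta}),
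\]
and, for all colours $c'$, all $j$ and all $(t,t')\notin H_j$, of
\begin{equation}\label{eq:tile}
\neg\bigl(\Dia(\Box\bot\land\mk_{(c',t)})\land\Dia(\Box\bot\land\mk_{(c'+e_j,t')})\bigr).
\end{equation}
Take a nominal $i_s$ for each $s\in\{0,1\}^2$. Let $\varphi$ be the conjunction, over all $s$, of
\[
@_{i_s}\Bigl(\Dia(\Dia\top\land\col_s)\land\Dia(\Dia\top\land\col_{s+(2,0)})\land\Box\bigl(\Dia\top\to\bigvee_{c\equiv s\ (\mathrm{mod}\ 2)}\theta_c\bigr)\Bigr).
\]
Let $\varphi^-$ be $\varphi\land\bigwedge_s@_{i_s}\Box(\Box\bot\to\Dia^-\Dia^-i_s)$. We reduce tiling to (a) using $\varphi^-$, and to (b) using $\varphi$.

Suppose that $\tau$ is a tiling. Take worlds $r_s$, $v_{u,q}$ and $x_u$, where $s\in\{0,1\}^2$, $u\in\mathbb Z^2$ and $q\in\mathbb Q$. Order them by
\begin{align*}
r_s&<v_{u,q}\quad\text{if }u\equiv s\pmod2,&v_{u,q}&<v_{u,q'}\quad\text{if }q<q',\\
v_{u,q}&<x_{u+\delta}\quad\text{for all }\delta,&r_s&<x_u\quad\text{for all }s,u.
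\end{align*}
This is a strict partial order. It is dense because $\mathbb Q$ is dense without endpoints and, for all $s$ and $u$, some $u-\delta$ is congruent to $s$ modulo $2$. The inner worlds are the $v_{u,q}$, the sources are the $r_s$, and the cells are the $x_u$. Moreover, $x_u\rightsquigarrow x_{u'}$ holds exactly when $u'-u\in E$. So the frame belongs to $\mathcal U$. Let $i_s$ name $r_s$, and give $v_{u,q}$ and $x_u$ the mark $(u\bmod6,\tau(u))$. Then $\varphi^-$, and hence $\varphi$, is true.

Conversely, take a model on a frame in $\mathcal U$ that satisfies $\varphi^-$, or that is dense and satisfies $\varphi$. Call a successor of some $i_s^V$ a \emph{vertex} if it has a successor itself. Vertices are inner, and a vertex of colour $c$ satisfies $\theta_c$. Let $G$ be the set of maximal worlds that lie above a vertex. It is nonempty. Its members are cells, because each vertex sees maximal worlds of four different colours.

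Each $i_s^V$ sees two vertices of different colours. They are incomparable by the second conjunct of $\theta_c$, so $i_s^V$ is a source. Let $x\in G$ have colour $c$. By (U1), $i_s^V<x$ for each $s$. By density, or by the additional conjunct of $\varphi^-$, some world lies strictly between $i_s^V$ and $x$. It is a vertex, and its colour is congruent to $s$ modulo $2$. By the third conjunct of its formula $\theta$, this colour has the form $c-\delta$.

The four colours $c-\delta$ are distinct modulo $2$. Letting $s$ vary, we therefore find a vertex of colour $c-\delta$ below $x$ for every $\delta$. Given $\varepsilon\in E$, write $\varepsilon=\delta'-\delta$ with $\delta,\delta'\in\{0,1\}^2$. The vertex of colour $c-\delta$ sees some $y\in G$ of colour $c+\varepsilon$. Then $x\rightsquigarrow y$, and by \eqref{eq:tile} the mark of $y$ $\varepsilon$-follows that of $x$. Together with (U2), Lemma~\ref{lem:grid} yields a tiling.
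\end{proof}

\section{Conclusion and Future Work}\label{sec:future}

For hybrid logic with the future, global and difference modalities, every finite set of universal conditions can be combined with transitivity and seriality in a terminating tableau calculus. Further modalities can be added under arbitrary universal conditions when their relations are uniformly narrow, and Theorem~\ref{thm:iff} shows that this requirement is exact. By Theorem~\ref{thm:undec}, no equally general result holds for hybrid tense logic, or for all pure axioms. This answers the question of Bolander and Blackburn for universal frame conditions.

Two problems remain. First, narrowness is sufficient but not necessary for the tense logic of a particular class of orders to be decidable, as Theorem~\ref{thm:tense} shows. We do not have a structural description of the decidable universal classes. Second, the \NEXP\ bound is optimal for the family of all universal transitive classes, but many individual classes are easier. It would be useful to know when $\rl{Copy}$ and $\rl{Ax}$ can be restricted so that the calculus runs in polynomial space.

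\end{document}
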